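\documentclass[11pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[1-Wasserstein Distance from the Line to the Circle]{1-Wasserstein Distance on the Standard Simplex: From the Line to the Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Draw two probability measures on $n\ge2$ points independently and uniformly from the standard simplex. Frohmader and Volkmer found the first two moments of their 1-Wasserstein distance when the points are equally spaced on a line. We place the points at unit steps along a circle of any circumference $L\ge n$, which includes the line ($L\ge 2n-2$) and the $n$-cycle ($L=n$). For all these metrics we find the first two moments explicitly and describe the exact law. We also prove that the moment of each order is a combination of three explicit terms whose coefficients are computable rational functions.
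\end{abstract}

\maketitle

\section{Introduction}

The 1-Wasserstein distance, or earth mover's distance, is the least cost of moving one probability distribution onto another. It depends on the geometry of the underlying space. For grades that space is a line. For hues, orientations and other directional data it is a circle \cite{RDG,HKM}.

If $d$ is a metric on $[n]=\{1,\dots,n\}$ and $\mu,\nu$ are probability measures on $[n]$, then
\[ W_1(\mu,\nu)=\min_\pi\sum_{i,j}d(i,j)\pi(i,j), \]
where $\pi$ runs over the couplings of $\mu$ and $\nu$. For $n\ge2$ and real $L\ge n$ we take
\[ d_L(i,j)=\min\{|i-j|,\,L-|i-j|\}. \]
This is the path metric of a cycle whose edges $\{i,i+1\}$ have length $1$ and whose edge $\{n,1\}$ has length $L-n+1$. For $L=n$ it is the usual $n$-cycle. For $L\ge2n-2$ it is the line metric $|i-j|$, so nothing is lost by assuming $L<2n$.

Let $F_\mu,F_\nu$ be the cumulative distribution functions and put $S_i=F_\mu(i)-F_\nu(i)$, so that $S_0=S_n=0$. The known formula for transport on a circle \cite{WPMK,CM} (see also \cite[Corollary 4.2]{SV}) reads
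\begin{equation}\label{eq_W1}
W_1(\mu,\nu)=\min_{t\in\R}\Big((L-n+1)|t|+\sum_{i=1}^{n-1}|S_i-t|\Big).
\end{equation}
On the line the minimum is attained at $t=0$. In general it is attained at a weighted median of the $S_i$, which depends on all coordinates at once.

Let $\mathcal P_n$ be the simplex of probability measures on $[n]$. Take $\mu,\nu$ independent and uniform on $\mathcal P_n$, and let $X_{n,L}$ be the random variable \eqref{eq_W1}. For the line, Bourn and Willenbring \cite{BW} gave a recurrence for the mean. Frohmader and Volkmer \cite[Theorems 1 and 2]{FV} then proved that, for $L\ge2n-2$,
\begin{equation}\label{eq_FV}
\E(X_{n,L})=\frac{n-1}{4nu_n},\qquad \E(X_{n,L}^2)=\frac{(n-1)(7n-4)}{30n},
\end{equation}
where $u_k=4^{-k}\binom{2k}{k}$. Erickson \cite{E1,E2} found the mean of a distance among more than two distributions on the line. Defant, F\'eray, Nadeau and Williams \cite{DFNW} found exact means and limit laws for a lattice path analogue. On the circle, Hundrieser, Klatt and Munk \cite{HKM} proved limit theorems for empirical measures. We know of no earlier formula of the type \eqref{eq_FV} for the circle.

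In this paper we extend both formulas in \eqref{eq_FV} to every $L\ge n$, and we show that moments of all orders have formulas of the same shape. The method is to study the gaps between the ordered values of the $S_i$, in terms of which \eqref{eq_W1} is linear. Our description of these gaps is a finite, bridge analogue of a result of Pitman and Tang \cite[Theorem 1.1]{PT} on the Laplace random walk.

Section \ref{sec_results} states and discusses the results. Section \ref{sec_approach} determines the law of the gaps. Sections \ref{sec_first}, \ref{sec_second} and \ref{sec_all} treat the first moment, the second moment and the general moment. The binomial sums we need are in Appendix \ref{app}.

\section{Main Results and Discussion}\label{sec_results}

Throughout the paper $n\ge2$, $n\le L<2n$, and
\[ p=\lfloor L/2\rfloor,\qquad q=n-1-p,\qquad A=\sum_{k=0}^{q}u_ku_{n-k}. \]
Thus $0\le q\le p$, and $A$ is a value of the discrete arcsine distribution function.

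\begin{thm}\label{thm_first}
The mean of $X_{n,L}$ equals
\[ \frac{n(n-1)+2n(2L-n+1)A-(2L+q-p)(2p+1)(2q+1)u_pu_q}{4n^2u_n}. \]
\end{thm}

\begin{thm}\label{thm_second}
We have
\[ \E(X_{n,L}^2)=\frac{(n-1)(7n-4)}{30n}+\frac{2}{15n^2}\Big(g(n)+h-\frac{g(p)u_p+fu_q}{u_n}\Big), \]
where
\begin{align*}
f&=q(2q+1)(10n-5L-6q-4),\\
g(k)&=(2k+1)\big(15L(L-k)+6k^2+4k\big),\\
h&=5(q+1)\big(3(n+p+1-L)(L-p-1)-q(q+2)\big).
\end{align*}
\end{thm}

\begin{thm}\label{thm_all}
For each integer $r\ge1$ one can compute rational functions $\alpha_r,\beta_r,\eta_r$ of $(n,p,L)$, with rational coefficients, such that for all $n\ge2$ and $n\le L<2n$,
\[
\E(X_{n,L}^r)=\begin{cases}
(\alpha_r+\beta_ru_pu_q+\eta_rA)/u_n&\text{if $r$ is odd,}\\
\alpha_r+(\beta_ru_p+\eta_ru_q)/u_n&\text{if $r$ is even.}
\end{cases}
\]
Their denominators are products of factors $2n+k$ with integers $k\ge-1$.
\end{thm}

The line is the case $q=0$. There $A=u_n$ and $(2p+1)u_p=2nu_n$, and Theorems \ref{thm_first} and \ref{thm_second} reduce to \eqref{eq_FV}. Our proof of Theorem \ref{thm_second} computes the difference from the line and takes the value on the line from \cite{FV}.

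\subsection{The Cycle and Unit Normalized $W_1$}
On the cycle every moment has only two terms.

\begin{cor}\label{cor_cycle}
Let $m=\lfloor n/2\rfloor$. Then
\begin{align*}
\E(X_{n,n})&=\frac{1-(2m+1)u_m^2}{2u_n},\\
\E(X_{n,n}^2)&=\begin{cases}
\dfrac{4n+3}{2}-\dfrac{4(n+1)}{3}\,\dfrac{u_m}{u_n}&\text{if $n$ is even,}\\[3mm]
\dfrac{4n^2+3n+1}{2n}-\dfrac{2(2n+1)}{3}\,\dfrac{u_m}{u_n}&\text{if $n$ is odd.}
\end{cases}
\end{align*}
In general $\E(X_{n,n}^r)$ is $(\alpha+\beta u_m^2)/u_n$ for odd $r$ and $\alpha+\beta u_m/u_n$ for even $r$. Here $\alpha,\beta$ are rational functions of $n$ determined by $r$ and the parity of $n$.
\end{cor}

\begin{proof}
The numbers $u_ku_{n-k}$, $0\le k\le n$, are symmetric and sum to $1$. If $n=2m$, then $p=m$, $q=m-1$, $(2q+1)u_q=nu_m$, and
\[ A=\tfrac12(1-u_m^2),\quad h=\tfrac54n(n^2-4),\quad g(p)u_p+fu_q=10n^2(n+1)u_m. \]
If $n=2m+1$, then $p=q=m$ and
\[ A=\tfrac12,\quad h=\tfrac54n(n^2-1),\quad g(p)u_p+fu_q=5n^2(2n+1)u_m. \]
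Substitute these values and $g(n)=2n(2n+1)(3n+2)$ in the three theorems.
\end{proof}

The cycle has diameter $m$. The unit normalization of \cite{BW} therefore becomes $\widetilde X_{n,n}=X_{n,n}/m$, and its $r$th moment is obtained on dividing by $m^r$.

\subsection{Asymptotic Behavior}
The table compares the cycle with the line for small $n$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c||c|c|c|c||c|}\hline
$n$&$\E(X_{n,n})$&$\E(X_{n,n}^2)$&$\Var(X_{n,n})$&$\E(\widetilde X_{n,n})$&$\E(X_{n,2n-2})$\\ \hline
2&0.3333&0.1667&0.05556&0.3333&0.3333\\
3&0.4000&0.2000&0.04000&0.4000&0.5333\\
4&0.5429&0.3571&0.06245&0.2714&0.6857\\
5&0.6032&0.4254&0.06158&0.3016&0.8127\\
6&0.7013&0.5707&0.07889&0.2338&0.9235\\
7&0.7552&0.6530&0.08262&0.2517&1.023\\
8&0.8328&0.7914&0.09784&0.2082&1.114\\ \hline
\end{tabular}
\end{center}

Let $n\to\infty$ with $L/(2n)\to t\in[\frac12,1)$. We have $u_k\sim(\pi k)^{-1/2}$, and $A\to\frac2\pi\arccos\sqrt t$ by the arcsine law. Hence
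\begin{align*}
\frac{\E(X_{n,L})}{\sqrt n}&\to\frac{\sqrt\pi}{4}+\frac{(4t-1)\arccos\sqrt t-(2t+1)\sqrt{t(1-t)}}{\sqrt\pi},\\
\frac{\E(X_{n,L}^2)}{n}&\to\frac7{30}+\frac2{15}\big(20t^3+75t^2-30t+7-72t^{5/2}-8(1-t)^{5/2}\big).
\end{align*}
For the cycle this gives
\[ \E(X_{n,n})\sim\frac{\pi-2}{2\sqrt\pi}\sqrt n,\qquad \Var(X_{n,n})\sim\Big(3-\frac{4\sqrt2}{3}-\frac\pi4-\frac1\pi\Big)n. \]
So closing the line into a cycle multiplies the mean by a factor tending to $2-4/\pi$.

\subsection{Probability Measures for $X_{n,L}$}
Put $\varphi(k)=\min\{k,L-k\}$. For $1\le k\le n-1$ and $0\le j\le n-1$ let
\[ w_k(j)=\begin{cases}\varphi(k)&\text{if }k\le j,\\ \varphi(n-k)&\text{if }k>j.\end{cases} \]
Let $Z$ be the random walk from $Z_0=0$ whose steps are $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Take three independent random objects:
\begin{itemize}
\item $K$, uniform on $\{0,\dots,n-1\}$;
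\item $(D_1,\dots,D_{2n-1})$, uniform on $\mathcal P_{2n-1}$;
\item $(c_1,\dots,c_{n-1})$, distributed as $(Z_1,\dots,Z_{n-1})$ given that these values are positive and $Z_n=0$.
\end{itemize}

\begin{prop}\label{prop_law}
$X_{n,L}$ has the same law as $\sum_{k=1}^{n-1}w_k(K)D_k/c_k$.
\end{prop}

For example, $X_{3,3}$ has the law of $D_1+D_2$, with density $12t(1-t)^2$ on $[0,1]$. The law of $X_{4,4}$ is the mixture of those of $D_1+2D_2+D_3$ and $D_1+D_2+D_3$ with weights $\frac45$ and $\frac15$.

\subsection{Other Distributions on the Simplex}
For the first moment, uniformity can be replaced by exchangeability, that is, invariance in law under permutations of the coordinates.

\begin{prop}\label{prop_exch}
If $\mu,\nu$ are random elements of $\mathcal P_n$ and $\mu-\nu$ is exchangeable, then
\[ \E\big(W_1(\mu,\nu)\big)=\sum_{k=1}^{n-1}\frac{\varphi(k)}{k}\,\E|S_k|. \]
If $\mu,\nu$ are independent with the symmetric Dirichlet law of parameter $\alpha>0$, then, with $B$ the beta function,
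\[ \E|S_k|=\frac{4B(2k\alpha,2(n-k)\alpha)}{n\alpha\,B(k\alpha,(n-k)\alpha)^2}. \]
\end{prop}

\section{Approach}\label{sec_approach}

Let $T_0\ge\dots\ge T_{n-1}$ be the numbers $S_0,\dots,S_{n-1}$ in decreasing order. Define
\[ \gamma_k=T_{k-1}-T_k,\qquad X^{(j)}=\sum_{k=1}^{n-1}w_k(j)\gamma_k,\qquad R=\#\{i:S_i>0\}. \]
We first remove the minimum from \eqref{eq_W1}, using the classical cyclic shift argument of fluctuation theory.

\begin{lem}\label{lem_shift}
If $\mu-\nu$ is exchangeable, then $W_1(\mu,\nu)$ has the law of $X^{(K)}$, where $K$ is uniform on $\{0,\dots,n-1\}$ and independent of $\gamma$. If also $S_0,\dots,S_{n-1}$ are almost surely distinct, then $R$ is uniform and independent of $\gamma$.
\end{lem}

\begin{proof}
Suppose $T_j=0$. Give $T_j$ the weight $L-n+1$ and each other $T_i$ the weight $1$, for a total of $L$. The expression minimized in \eqref{eq_W1} is the integral over $v\in\R$ of the weight of those $T_i$ which $v$ separates from $t$. For $v\in(T_k,T_{k-1})$, the weights on the two sides of $v$ are $k$ and $L-k$ if $k\le j$, and they are $n-k$ and $L-n+k$ if $k>j$. A weighted median $t$ selects the smaller weight for almost every $v$ simultaneously. Hence $W_1=X^{(j)}$.

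Shifting $\mu-\nu$ cyclically by $i$ places preserves its law and subtracts $S_i$ from every $T_j$. So the $n$ shifts fix $\gamma$ and bring $T_0,\dots,T_{n-1}$ to zero in some order. Averaging over the shifts proves both claims.
\end{proof}

For the rest of this section $\mu,\nu$ are independent and uniform. For $s\in\R^k$ put $s_0=s_{k+1}=0$ and
\[ \tau(s)=\frac12\sum_{i=0}^k|s_{i+1}-s_i|. \]

\begin{lem}\label{lem_density}
The vector $S=(S_1,\dots,S_{n-1})$ has density $(n-1)!\,(1-\tau(s))_+^{n-1}$. If $\zeta\ge0$ is measurable and positively homogeneous of integer degree $r\ge0$, then
\begin{equation}\label{eq_homog}
\int_{\R^{n-1}}\zeta(s)e^{-\tau(s)}\,ds=\frac{(2n-2+r)!}{(n-1)!^2}\,\E(\zeta(S)).
\end{equation}
\end{lem}

\begin{proof}
Using the first $n-1$ coordinates of each measure, $(\mu,\nu)$ has density $(n-1)!^2$. Given $\xi=\mu-\nu$, the possible $\nu$ satisfy $\nu_i\ge\xi_i^-$ and $\sum\nu_i=1$. Since $\sum\xi_i^-=\tau$, they form a set of volume $(1-\tau)_+^{n-1}/(n-1)!$. The map $\xi\mapsto S$ has determinant $1$, which gives the density.

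The integral of $\zeta$ over $\{\tau\le t\}$ is proportional to $t^{n-1+r}$. So the constant in \eqref{eq_homog} is the quotient of $\int_0^\infty t^{n-2+r}e^{-t}dt$ by $(n-1)!\int_0^1t^{n-2+r}(1-t)^{n-1}dt$.
\end{proof}

The next proof counts cycles by inserting vertices in order, in the manner of Fran\c con and Viennot \cite{FrV}.

\begin{lem}\label{lem_gaps}
$(\gamma_1,\dots,\gamma_{n-1})$ has the same law as $(D_1/c_1,\dots,D_{n-1}/c_{n-1})$.
\end{lem}

\begin{proof}
Up to a null set, $\R^{n-1}$ splits into $n!$ chambers according to the order of $s_0,\dots,s_{n-1}$. On each chamber the gaps are unimodular linear coordinates ranging over $(0,\infty)^{n-1}$. Draw an arc from the rank of $s_i$ to the rank of $s_{i+1}$, with indices modulo $n$. This gives a directed Hamiltonian cycle on $\{0,\dots,n-1\}$, and each such cycle comes from $n$ chambers.

Let $c_k$ be the number of arcs leaving $\{0,\dots,k-1\}$. Equally many arcs enter this set, so $\tau=\sum c_k\gamma_k$. By Lemma \ref{lem_density}, the chamber has probability proportional to $1/(c_1\cdots c_{n-1})$. Given the chamber, $(c_k\gamma_k)_k$ has density proportional to $(1-\sum t_k)_+^{n-1}$ on $(0,\infty)^{n-1}$. This is the density of $(D_1,\dots,D_{n-1})$.

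It remains to identify the law of $c$. The cycle restricted to $\{0,\dots,k-1\}$ consists of $c_k$ disjoint directed paths, and $c_1=c_{n-1}=1$. When there are $i$ paths, the next vertex can start a new path in one way, extend a path in $2i$ ways, or join two paths in $i(i-1)$ ways. The last vertex closes the cycle in one way. After division by $i$, the steps from $i$ to $i+1$, $i$, $i-1$ have weights $1/i$, $2$, $i-1$. The steps $i\to i+1$ and $i+1\to i$ occur equally often, and their weights cancel. Thus the probability of $c$ is proportional to $2^{\#\{k:\,c_{k+1}=c_k\}}$, as it is for the conditioned walk.
\end{proof}

Lemmas \ref{lem_shift} and \ref{lem_gaps} prove Proposition \ref{prop_law}.

\section{Proof of Theorem \ref{thm_first}}\label{sec_first}

We begin with Proposition \ref{prop_exch}. Consider for a moment a walk $S_0=0,S_1,\dots,S_{n-1}$ with independent, identically distributed, bounded steps. Wendel's identity \cite{W} (see also \cite{D}) says that $T_k$ has the law of $\max_{0\le j\le n-1-k}S_j+\min_{0\le j\le k}S_j'$, where $S'$ is an independent copy of $S$. Kac's formula \cite{Kac} says that $\E(\max_{0\le j\le k}S_j)=\sum_{j=1}^k\E(S_j^+)/j$. Together they give
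\begin{equation}\label{eq_wendel}
\E(T_k)=\sum_{j=1}^{n-1-k}\frac{\E(S_j^+)}{j}-\sum_{j=1}^{k}\frac{\E(S_j^-)}{j}.
\end{equation}

This identity extends to bounded exchangeable steps. Indeed, fix real $v_1,\dots,v_{n-1}$ and let each step choose $v_i$ with probability $t_i$. Both sides of \eqref{eq_wendel} are homogeneous polynomials of degree $n-1$ in the $t_i$. Comparing the coefficients of $t_1\cdots t_{n-1}$ gives \eqref{eq_wendel} for a uniformly random ordering of $v_1,\dots,v_{n-1}$. Every exchangeable law is a mixture of these.

In our setting exchangeability and $S_n=0$ imply that $\E(S_k)=0$ and that $S_{n-k}$ has the law of $-S_k$. Therefore
\[ \E(\gamma_k)=\frac{\E(S_{n-k}^+)}{n-k}+\frac{\E(S_k^-)}{k}=\frac{n\,\E|S_k|}{2k(n-k)}. \]
Also $n\,\E(w_k(K))=(n-k)\varphi(k)+k\varphi(n-k)$. Lemma \ref{lem_shift} now gives
\[ \E(W_1)=\frac12\sum_{k=1}^{n-1}\Big(\frac{\varphi(k)}k+\frac{\varphi(n-k)}{n-k}\Big)\E|S_k|=\sum_{k=1}^{n-1}\frac{\varphi(k)}k\,\E|S_k|. \]

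In the Dirichlet case, $S_k$ is the difference of two independent beta variables with parameters $a=k\alpha$ and $b=(n-k)\alpha$. Let $\phi$ be their density and $\Phi$ their distribution function. Since $(t(1-t)\phi)'=(a-(a+b)t)\phi$, integration by parts gives
\[ \E|S_k|=2\int_0^1\Big(t-\frac a{a+b}\Big)(2\Phi-1)\phi\,dt=\frac4{a+b}\int_0^1t(1-t)\phi^2\,dt. \]
The last integral is $B(2a,2b)/B(a,b)^2$. This proves Proposition \ref{prop_exch}.

Now take $\alpha=1$ and write $\pi_j=u_ju_{n-j}$. Since $\Gamma(2k)/\Gamma(k)^2=4^kku_k/2$, we get $\E|S_k|=2k(n-k)\pi_k/(n^2u_n)$. Using $\varphi(k)=k-(2k-L)_+$ and setting $j=n-k$, we find
\[ n^2u_n\,\E(X_{n,L})=2\sum_{j=0}^nj(n-j)\pi_j-\sum_{j=0}^q2j(2n-L-2j)\pi_j. \]
In the second sum write
\[ 2j(2n-L-2j)=j(3n+1-4j)+\tfrac12(2L-n+1)\big((n-2j)-n\big). \]
With $\omega=\frac12(2p+1)(2q+1)u_pu_q$, the identities \eqref{eq_A2} and \eqref{eq_A3} give
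\[ n^2u_n\,\E(X_{n,L})=\tfrac14n(n-1)-q\omega-\tfrac12(2L-n+1)(\omega-nA). \]
As $2q-n+1=q-p$, this is Theorem \ref{thm_first}. \qed

\section{Proof of Theorem \ref{thm_second}}\label{sec_second}

Write $P_k(i)=\PP(Z_k=i)$, so that $P_k(0)=u_k$. For $1\le k\le l\le n-1$ define
\[ \rho_{k,l}=\E(\sgn Z_k\,\sgn Z_l\mid Z_n=0). \]
By the ballot theorem, the walk stays positive and reaches $i>0$ at time $k$ with probability $iP_k(i)/k$. In particular, the conditioning event in the definition of $c$ has probability $P_{n-1}(1)/(4(n-1))=u_n/(2(2n-1))$. We apply the ballot theorem on $[0,k]$ and $[l,n]$, and the reflection principle on $[k,l]$. The ballot factors cancel the denominators $c_k$ and $c_l$, so that
\begin{align*}
\E\Big(\frac1{c_kc_l}\Big)&=\frac{2(2n-1)}{k(n-l)u_n}\sum_{i,j\ge1}P_k(i)\big(P_{l-k}(j-i)-P_{l-k}(j+i)\big)P_{n-l}(j)\\
&=\frac{(2n-1)\rho_{k,l}}{k(n-l)}.
\end{align*}
Since $\E(D_kD_l)=(1+\delta_{kl})/(2n(2n-1))$, Proposition \ref{prop_law} gives
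\[ n^2\,\E(X_{n,L}^2)=\sum_{k\le l}C_{k,l}\,\rho_{k,l},\qquad C_{k,l}=\frac{n\,\E(w_k(K)w_l(K))}{k(n-l)}. \]
Separating the cases $K\ge l$, $k\le K<l$ and $K<k$, we have
\[ C_{k,l}=\frac{\varphi(k)\varphi(l)}{k}+(l-k)\frac{\varphi(k)\varphi(n-l)}{k(n-l)}+\frac{\varphi(n-k)\varphi(n-l)}{n-l}. \]

Put $\psi(k)=(2k-L)_+=k-\varphi(k)$. If $\psi(k)>0$, then $\varphi(l)=L-l$. If $\psi(n-l)>0$, then $\varphi(n-k)=L-n+k$. Moreover $\psi(k)\psi(n-l)=0$, because $k+(n-l)\le L$. Hence
\[ C_{k,l}=n+2(l-k)-\psi(l)-\psi(n-k)-\frac{L-k}{k}\psi(k)-\frac{L-n+l}{n-l}\psi(n-l). \]
The part $n+2(l-k)$ is the value of $C_{k,l}$ on the line, so its contribution is given by \eqref{eq_FV}. Each remaining term depends on one index only. Let $\sigma_l=\sum_{k=1}^l\rho_{k,l}$. Time reversal gives $\rho_{k,l}=\rho_{n-l,n-k}$, and therefore
\begin{equation}\label{eq_diff}
\E(X_{n,L}^2)=\frac{(n-1)(7n-4)}{30n}-\frac2{n^2}\sum_{k=p+1}^{n-1}(2k-L)\Big(\sigma_k+\frac{L-k}{k}\sigma_{n-k}\Big).
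\end{equation}

To find $\sigma_l$, let $e_l=l-\max\{k\le l:Z_k=0\}$. Reflecting the walk before this last zero preserves its law given $Z_n=0$. It follows that $\sigma_l=\E(e_l\mid Z_n=0)$. Now
\[ e_l-e_{l-1}=1-(e_{l-1}+1)\mathbf 1_{\{Z_l=0\}}. \]
The numbers $u_k$ have generating function $(1-x)^{-1/2}$, so the first return time to $0$ has generating function $1-\sqrt{1-x}$. Decomposing at the last zero before time $l\ge1$ gives, without conditioning,
\[ \E\big((e_{l-1}+1)\mathbf 1_{\{Z_l=0\}}\big)=[x^l]\,\frac1{\sqrt{1-x}}\cdot\frac{x}{2\sqrt{1-x}}=\frac12. \]
By the Markov property, $\sigma_l-\sigma_{l-1}=1-u_{n-l}/(2u_n)$. Since $\sigma_0=0$ and $(j+1)u_{j+1}-ju_j=u_j/2$, we obtain
\[ \sigma_l=(n-l)\Big(\frac{u_{n-l}}{u_n}-1\Big). \]

After adding a zero term for $k=n$, the sum in \eqref{eq_diff} becomes
\[ \sum_{k=p+1}^n(2k-L)\Big(\frac{(n-k)u_{n-k}+(L-k)u_k}{u_n}-(n+L-2k)\Big). \]
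By \eqref{eq_A4}--\eqref{eq_A6} this equals $\frac1{15}\big((fu_q+g(p)u_p)/u_n-g(n)-h\big)$, which proves Theorem \ref{thm_second}. \qed

\section{Proof of Theorem \ref{thm_all}}\label{sec_all}

We express every moment as a coefficient of one power series, and then reduce that coefficient to three terms. Put $\lambda=L-n$ and $\theta=y\,\partial/\partial y$.

\subsection{A Generating Function}
Give a sequence $s\in\R^k$ with $i$ positive and $j$ negative entries the weight
\[ (x/4)^i(y/4)^je^{z\|s\|_1-\tau(s)}. \]
The empty sequence has weight $1$. Let $G$ be the integral of the weight over $\R^k$, summed over $k\ge0$. Define $G^*$ in the same way, with the extra factor $\sum_{i:\,s_i<0}e^{\lambda z|s_i|}$, which marks one negative entry. Let $Q(y)$ and $Q^*(y)$ be their values at $x=0$. All four are formal power series in $x,y,z$. Their coefficients are finite because $\tau(s)\ge\max|s_i|$.

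Split a negative sequence of length $k\ge1$ at its entry $-t$ nearest to zero, and add $t$ to the other entries. (For the Laplace walk this decomposition is due to Le Gall; see \cite[Lemma 3.1]{PT}.) We obtain two arbitrary negative sequences $s',s''$, possibly empty, with
\[ \tau(s)=t+\tau(s')+\tau(s''),\qquad \|s\|_1=kt+\|s'\|_1+\|s''\|_1. \]
Integration over $t$ gives the factor $1/(1-kz)$, or $1/(1-(k+\lambda)z)$ if there is a mark. The mark can lie at the splitting entry, in $s'$, or in $s''$. Thus
\[ (1-z\theta)(Q-1)=\tfrac y4Q^2,\qquad (1-\lambda z-z\theta)Q^*=\tfrac y4(Q^2+2QQ^*). \]
Divide by $Q^2$ and put $U=2/Q-1$ and $V=Q^*/Q^2$. The equations become
\begin{equation}\label{eq_UV}
U^2=1-y+2z\,\theta U,\qquad (U-\lambda z-z\theta)V=y/4.
\end{equation}

If $s_i$ and $s_{i+1}$ have opposite signs, then $|s_{i+1}-s_i|=|s_i|+|s_{i+1}|$. So the weight of a sequence is the product of the weights of its maximal runs of constant sign. Summing over alternating sequences of nonempty runs gives the first formula below. Marking one negative run amounts to applying $Q^*(y)\,\partial/\partial Q(y)$, which gives the second:
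\[ G=\frac1{Q(x)^{-1}+Q(y)^{-1}-1}=\frac2{U(x)+U(y)},\qquad G^*=G^2V(y). \]

From now on $(x-y)^{-1}$ means $\sum_{k\ge0}y^kx^{-k-1}$. We claim that
\begin{equation}\label{eq_coef}
u_{n-1}\binom{2n-2+r}{r}\E(X_{n,L}^r)=[z^rx^py^q]\,H,
\end{equation}
where
\[ H=\frac{x/U(x)-2yG}{x-y}+2G^2V(y). \]
To see this, let
\[ Y_j=\sum_i|T_i-T_j|=\sum_{k\le j}k\gamma_k+\sum_{k>j}(n-k)\gamma_k. \]
We have $\varphi(k)=k$ for $k\le p$ and $\varphi(k)=n-k+\lambda$ for $k>p$. Hence $X^{(j)}=Y_j$ for $q\le j\le p$, and $X^{(j)}=Y_p+\lambda(T_p-T_j)$ for $j>p$. Exchanging $\mu$ and $\nu$ shows that $X^{(j)}$ and $X^{(n-1-j)}$ have the same law. Since $T_R=0$, Lemma \ref{lem_shift} gives
\[ \E(X_{n,L}^r)=\sum_{j=q}^p\E\big(\|S\|_1^r\,\mathbf 1_{\{R=j\}}\big)+2\,\E\Big(\mathbf 1_{\{R=p\}}\sum_{i:\,S_i<0}(\|S\|_1+\lambda|S_i|)^r\Big). \]
By \eqref{eq_homog}, the left side of \eqref{eq_coef} is therefore the coefficient of $z^r$ in
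\[ \sum_{j=q}^p[x^jy^{n-1-j}]G+2[x^py^q]G^*. \]
Extended over all $0\le j\le n-1$, this sum over $j$ would be $[x^{n-1}]U(x)^{-1}$, which equals $[x^py^q]\,x/((x-y)U(x))$. The terms with $j>p$ add up to $[x^py^q]\,yG/(x-y)$, and by symmetry so do those with $j<q$. This proves \eqref{eq_coef}.

\subsection{The Form of the Coefficients}
Let $a=\sqrt{1-x}$ and $b=\sqrt{1-y}$. Write $U(y)=\sum U_rz^r$ and $V(y)=\sum V_rz^r$. By \eqref{eq_UV}, $U_0=b$, $V_0=(b^{-1}-b)/4$, and for $r\ge1$,
\[ 2bU_r=2\theta U_{r-1}-\sum_{i=1}^{r-1}U_iU_{r-i},\qquad bV_r=(\lambda+\theta)V_{r-1}-\sum_{i=1}^rU_iV_{r-i}. \]
We have $\theta b^j=\frac j2(b^j-b^{j-2})$. By induction, $U_r$ and $V_r$ are Laurent polynomials in $b$ over $\Q[\lambda]$, with exponents in $\{1-r,-1-r,-3-r,\dots\}$.

Assign to a monomial $a^ib^j(x-y)^{-J}$, where $J\ge0$, the \emph{order} $\max\{i,j,i+j\}-2J$. The order of a product is at most the sum of the orders. Call the monomial, or the triple $(i,j,J)$, \emph{admissible} if its order is negative.

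The expression $1/(a+b)=(b-a)/(x-y)$ consists of monomials of order $-1$. For $r\ge1$, the monomials of $U_r(x)$ and $U_r(y)$ have order $0$. Expanding $G$ as a geometric series thus writes $[z^r]G$ in monomials of order at most $-1$. The monomials of $y/(x-y)=(1-b^2)/(x-y)$ have order at most $0$, and those of $V_r$ and $[z^r](1-a^2)/U(x)$ have order at most $1$. In $[z^r]G$, $V_r$ and $[z^r]\,x/U(x)$, all monomials satisfy $i+j\equiv r+1\pmod 2$.

We conclude that $[z^r]H$ is a computable finite $\Q[\lambda]$-linear combination of admissible monomials with $i+j\equiv r+1\pmod2$.

\subsection{Reduction to Three Terms}
Regard
\[ \kappa(i,j,J)=[x^py^q]\,a^ib^j(x-y)^{-J} \]
as a function of the integers $p\ge1$ and $q\ge0$, with $n=p+q+1$. Let $\mathcal R$ be the ring obtained from $\Q[p,q]$ by inverting $2n+k$ for all integers $k\ge-1$. The following lemma lowers the pole order in the style of Hermite reduction.

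\begin{lem}\label{lem_reduce}
Let $(i,j,J)$ be admissible. Then $\kappa(i,j,J)$ lies in $\mathcal R+\mathcal Ru_pu_q+\mathcal RA$ if $i+j$ is even, and in $\mathcal Ru_n+\mathcal Ru_p+\mathcal Ru_q$ if $i+j$ is odd.
\end{lem}

\begin{proof}
Fix the parities of $i$ and $j$, and write $\equiv$ for congruence modulo the corresponding module. Since $b^2-a^2=x-y$,
\begin{equation}\label{r1}
\kappa(i,j+2,J+1)-\kappa(i+2,j,J+1)=\kappa(i,j,J).
\end{equation}
Applying $y\,\partial/\partial y$ and $x\,\partial/\partial x$ to a monomial gives
\begin{multline}\label{r2}
J\big(\kappa(i,j,J+1)-\kappa(i,j+2,J+1)\big)\\=(q-\tfrac j2)\kappa(i,j,J)+\tfrac j2\kappa(i,j-2,J),
\end{multline}
\begin{multline}\label{r3}
J\big(\kappa(i+2,j,J+1)-\kappa(i,j,J+1)\big)\\=(p-\tfrac i2)\kappa(i,j,J)+\tfrac i2\kappa(i-2,j,J).
\end{multline}
Adding these and using \eqref{r1}, we get
\begin{equation}\label{r4}
(2n-2+2J-i-j)\kappa(i,j,J)=-i\,\kappa(i-2,j,J)-j\,\kappa(i,j-2,J).
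\end{equation}
We now use induction on $J$.

Let $J=0$, so that $i,j<0$. Then $[x^p]a^i$ is a polynomial in $p$ if $i$ is even, and such a polynomial times $u_p$ if $i$ is odd. The same holds for $[y^q]b^j$ with $q$ in place of $p$. Hence $\kappa(i,j,0)\equiv0$.

Let $J=1$. By \eqref{r1} and the case $J=0$, the class of an admissible $\kappa(i,j,1)$ depends only on $s=i+j\le1$. Call it $\kappa_s$. By \eqref{r4},
\[ (2n-s)\kappa_s\equiv-s\,\kappa_{s-2}. \]
Here $2n-s$ is a unit of $\mathcal R$, and so is $s$ when $s<0$. It therefore suffices that $\kappa_s\equiv0$ for one negative $s$. From $\kappa(i,j,1)=\sum_{k=0}^q[x^{n-k}]a^i\,[y^k]b^j$ and \eqref{eq_A1} we obtain
\begin{align*}
\kappa(-1,-1,1)&=A,&\kappa(-2,-1,1)&=(2q+1)u_q,\\
\kappa(-2,-2,1)&=q+1,&\kappa(-1,-2,1)&=(2n+1)u_n-(2p+1)u_p.
\end{align*}
These values cover the four pairs of parities.

Let $J\ge2$ and let $(i,j,J)$ be admissible. If $i\le2J-3$, then $(i,j-2,J-1)$ and $(i,j-4,J-1)$ are admissible. So \eqref{r2} and the induction hypothesis give $\kappa(i,j,J)\equiv\kappa(i,j-2,J)$. Likewise, if $j\le2J-3$, then \eqref{r3} gives $\kappa(i,j,J)\equiv\kappa(i-2,j,J)$. At least one of these two inequalities holds, since $i+j<2J\le4J-4$. After one such step both hold, and both exponents can be lowered at will. Hence all admissible $\kappa(\cdot,\cdot,J)$ with the given parities are congruent. Now \eqref{r4} yields $(2n-2+2J)\kappa(i,j,J)\equiv0$, and the factor is a unit.
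\end{proof}

Apply Lemma \ref{lem_reduce} to the monomials of $[z^r]H$ in \eqref{eq_coef}. The factor $u_{n-1}\binom{2n-2+r}{r}$ is $u_n$ times a unit of $\mathcal R$, so division by it gives the stated formulas. Every reduction above takes finitely many explicit steps, independent of $n$ and $L$. This proves Theorem \ref{thm_all}. \qed

\appendix

\section{Binomial Sums}\label{app}

Let $\pi_j=u_ju_{n-j}$. Squaring $\sum_jju_jx^j=\frac x2(1-x)^{-3/2}$ gives
\begin{equation}\label{eq_A2}
\sum_{j=0}^nj(n-j)\pi_j=\frac{n(n-1)}8.
\end{equation}
Put $t_j=j(2n-2j+1)\pi_j$. The relation $2ku_k=(2k-1)u_{k-1}$ gives $t_{j+1}=(2j+1)(n-j)\pi_j$ for $j<n$. Hence
\[ t_{j+1}-t_j=(n-2j)\pi_j,\qquad jt_{j+1}-(j-1)t_j=j(3n+1-4j)\pi_j. \]
Since $t_{q+1}=\omega=\frac12(2p+1)(2q+1)u_pu_q$, we obtain
\begin{equation}\label{eq_A3}
\sum_{j=0}^q(n-2j)\pi_j=\omega,\qquad\sum_{j=0}^qj(3n+1-4j)\pi_j=q\omega.
\end{equation}

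Write $k^{\underline i}=k(k-1)\cdots(k-i+1)$. The same relation and induction on $m$ give
\begin{equation}\label{eq_A1}
\sum_{k=0}^mk^{\underline i}u_k=\frac{(2m+1)\,m^{\underline i}\,u_m}{2i+1}.
\end{equation}
We apply this to
\begin{align*}
j(2n-L-2j)&=(2n-L-2)j-2j^{\underline2},\\
(2k-L)(L-k)&=-L^2+(3L-2)k-2k^{\underline2}.
\end{align*}
With $j=n-k$ and $f,g$ as in Theorem \ref{thm_second}, the results are
\begin{align}
\sum_{k=p+1}^n(2k-L)(n-k)u_{n-k}&=\frac{fu_q}{15},\label{eq_A4}\\
\sum_{k=p+1}^n(2k-L)(L-k)u_k&=\frac{g(p)u_p-g(n)u_n}{15}.\label{eq_A5}
\end{align}
Finally, the $q+1$ numbers $2k-L$ with $p<k\le n$ have mean $n+p+1-L$ and variance $q(q+2)/3$. Therefore
\begin{equation}\label{eq_A6}
\sum_{k=p+1}^n(2k-L)(n+L-2k)=\frac h{15}.
\end{equation}

\end{document}
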